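# Sharp Line Search Thresholds for the Hybrid DL–WYL Conjugate Gradient Method with Signed Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Qin stated that their hybrid of the DL and WYL conjugate gradient methods is globally convergent under the strong Wolfe–Powell line search with $\sigma<1/4$. We show that the method can generate uphill directions in this range, and we analyze it without any descent hypothesis. The formula is kept unchanged, and the step length is negative when the direction is uphill. For continuously differentiable functions with a bounded level set, we prove $\liminf\|g_k\|=0$ for $\sigma\le 1/4$, with no Lipschitz condition. The range is strictly larger for each real analytic function. It is all of $\sigma<1$ for quartic polynomials, for quasiconvex functions, and for runs with finitely many negative steps. For polynomials of degree at most $2m$, it contains every $\sigma<\sigma_m$, where $\sum_{i=1}^{m-1}(2\sigma_m)^i=1$. Counterexamples with Armijo parameter $\delta\le1/150$ show that $1/4$ is best possible for general functions and that $\sigma_m$ is best possible for every even $m\ge4$. For Lipschitz gradients and such $\delta$, the normalized worst-case value of $\liminf\|g_k\|$ has exact order $1/|\log(\sigma-1/4)|$ as $\sigma\downarrow1/4$.

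## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a common choice for large instances of the problem
$$\min_{x\in\mathbb R^n} f(x).\tag{1}$$
Let $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The iteration is
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
The step length is usually required to satisfy the strong Wolfe–Powell conditions
$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\tag{3}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|,\tag{4}$$
where $0<\delta<\sigma<1$. We call a run *globally convergent* if it stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

A basic question is how large $\sigma$ may be. For the Fletcher–Reeves (FR) method, Al-Baali [1] proved descent and convergence when $\sigma<1/2$. Dai and Yuan [2] treated larger values by searching along $-d_k$ whenever $d_k$ is uphill. The Polak–Ribière method behaves differently: Powell [3] showed that it can cycle even if $g_{k+1}^Td_k=0$ at every step. Gilbert and Nocedal [4] proved convergence for nonnegative parameters with their Property (∗), assuming the sufficient descent condition $g_k^Td_k\le-c\|g_k\|^2$. Dai et al. [5] weakened this assumption to $g_k^Td_k<0$ under (3) and (4). Both theorems assume a Lipschitz gradient, and neither covers uphill directions.

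In this paper we determine the admissible range of $\sigma$ for the hybrid method of Yao and Qin [6], with uphill directions allowed. Section 2 describes the method, Section 3 proves the convergence results, and Section 4 shows their sharpness.

## 2. Motivations and the Algorithm

For nonstationary points $x,x'$, put
$$q(x,x')=1-\frac{g(x)^Tg(x')}{\|g(x)\|\,\|g(x')\|}\in[0,2],\qquad q_k=q(x_k,x_{k-1}).$$
The parameter of Wei, Yao, and Liu [7] is
$$\beta_k^{\rm WYL}=\frac{g_k^T\bigl(g_k-\frac{\|g_k\|}{\|g_{k-1}\|}g_{k-1}\bigr)}{\|g_{k-1}\|^2}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\,q_k.\tag{5}$$
Huang, Wei, and Yao [8] proved that it gives sufficient descent for $\sigma<1/4$, and Lu, Wei, and Mo [9] treated $\sigma=1/4$. Larger ranges have been obtained by changing the formula; see [10, 11]. Yao and Qin [6] added the correction term of Dai and Liao [12]:
$$\beta_k^{\rm WYLDL}=\beta_k^{\rm WYL}-t\,\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{6}$$
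Their main result [6, Theorem 8] states global convergence for $\sigma<1/4$ when the level set is bounded and the gradient is Lipschitz continuous.

We use (6) without modification. Following the device of [2], we search on whichever side of the line is downhill.

**Algorithm 1 (WYLDL method with signed steps).**

*Step 1.* Choose $x_1\in\mathbb R^n$, $t\in\mathbb R$, and $0<\delta<\sigma<1$. Set $d_1=-g_1$ and $k=1$.

*Step 2.* If $g_k=0$, stop.

*Step 3.* If $g_k^Td_k\ne0$, choose any real $\alpha_k$ satisfying $\alpha_kg_k^Td_k<0$, (3), and (4). Otherwise set $\alpha_k=0$.

*Step 4.* Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (6), reading the quotient in (6) as zero if $\alpha_k=0$. Increase $k$ and return to Step 2.

As long as the directions are downhill, this is the method of [6]. Lemma 3 of [6] asserts that they always are when $\sigma<1/4$. Its induction, however, needs an upper bound on $-g_k^Td_k/\|g_k\|^2$, and the second term of (6) can destroy that bound.

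**Example 2.** Let $t>0$, $0<\delta<\sigma\le1/4$, $K>0$, and $n=1$. Let $f'$ be continuous and piecewise linear, with its only breakpoint at $K$, and with
$$f'(0)=-1,\qquad f'(K)=-\sigma,\qquad f'(K+1)=\sigma^2.$$
Then $f$ is strongly convex and $f'$ is Lipschitz continuous. The points $x_1=0$, $x_2=K$, $x_3=K+1$ satisfy (4). They also satisfy (3), because the two decreases are $(1+\sigma)K/2$ and $\sigma(1-\sigma)/2$. Formula (6) gives
$$d_2=\sigma+\frac{t\sigma K}{1-\sigma},\qquad d_3=-\sigma^2+2\sigma^2d_2-\frac{t\sigma}{1+\sigma}.$$
For large $K$ we have $g_3d_3>0$, and no positive $\alpha_3$ satisfies (4). For the values $t=\sigma=0.1$ used in [6], it suffices to take $K=90$.

A convergence theorem for (6) must therefore deal with uphill directions, however small $\sigma$ is. Our results involve the numbers $\sigma_m>0$ defined by
$$2\sigma_m+(2\sigma_m)^2+\dots+(2\sigma_m)^{m-1}=1,\qquad m\ge2.\tag{7}$$
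They decrease strictly to $1/4$:

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\sigma_m$ | 0.5 | 0.3090 | 0.2718 | 0.2594 | 0.2543 |

Equation (7) implies $4\sigma_m-1=(2\sigma_m)^m$, so $\sigma_m-1/4\sim2^{-m-2}$.

## 3. Convergence Analysis

The following assumption is in force throughout this section.

**Assumption 3.** The function $f$ is continuously differentiable, and the level set $\Gamma=\{x:f(x)\le f(x_1)\}$ is bounded.

Then $f$ is bounded below, so Step 3 can always be carried out. All iterates lie in the compact set $\Gamma$, where $g$ is uniformly continuous. Let $D$ be the diameter of $\Gamma$, and let $\bar\gamma=\max_\Gamma\|g\|$. Define
$$v_k=\frac{d_k}{\|g_k\|^2},\qquad r_k=-g_k^Tv_k,\qquad \rho_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}},$$
with $\rho_k=0$ if $\alpha_{k-1}=0$. Thus $\alpha_k$ has the sign of $r_k$, and (4) gives $|\rho_k|\le\sigma/(1-\sigma)$. Splitting the direction as in [6, 12], we have
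$$\|d_k-\beta_k^{\rm WYL}d_{k-1}\|=\|g_k+t\rho_ks_{k-1}\|\le C_0:=\bar\gamma+\frac{|t|\sigma D}{1-\sigma},\tag{8}$$
$$v_k=q_kv_{k-1}-\frac{g_k+t\rho_ks_{k-1}}{\|g_k\|^2}.\tag{9}$$

A run that is not globally convergent is infinite and satisfies
$$\|g_k\|\ge\gamma>0\quad\text{for all }k.\tag{10}$$
We shall describe such runs. Write $f^*=\lim f_k$, and let $\Omega$ be the set of cluster points of $\{x_k\}$.

The first lemma combines Property (∗) with the idea, taken from [5], of using two consecutive steps. It gives summability of $1/\|d_k\|$, which is stronger than the usual summability of $1/\|d_k\|^2$.

**Lemma 4.** *If (10) holds, then $\sum_{k\ge k_0}1/\|d_k\|<\infty$ for some $k_0$.*

*Proof.* The numbers $\Delta_k=f_k-f_{k+1}$ are nonnegative and summable. Put $h_k=|g_k^Td_k|/\|d_k\|$, with $h_k=0$ if $d_k=0$. By (3) and (4),
$$\delta h_k\|s_k\|\le\Delta_k,\qquad(1-\sigma)h_k\le\|y_k\|.\tag{11}$$
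If $h_k$ stayed away from zero on a subsequence, the first inequality would give $s_k\to0$ there. Uniform continuity would give $y_k\to0$, contrary to the second inequality. Hence $h_k\to0$.

By (2) and (4),
$$\|g_k\|^2=-g_k^Td_k+\beta_kg_k^Td_{k-1}\le h_k\|d_k\|+\sigma h_{k-1}\|d_k+g_k\|.$$
So for large $k$ we have $d_k\ne0$ and
$$w_k:=1/\|d_k\|\le2\gamma^{-2}(h_k+h_{k-1})\to0.\tag{12}$$
Together with (8), this gives, for large $k$,
$$w_{k-1}\le2\beta_k^{\rm WYL}w_k.\tag{13}$$

By (5), $\beta_k^{\rm WYL}\le b:=2\bar\gamma^2/\gamma^2$ and $\beta_k^{\rm WYL}\le2\bar\gamma\|y_{k-1}\|/\gamma^2$. We can therefore choose $\lambda>0$ such that $\|s_{k-1}\|\le\lambda$ implies $\beta_k^{\rm WYL}\le1/(8b)$.

If one of $\|s_{k-1}\|,\|s_k\|$ is at most $\lambda$, two applications of (13) give $w_{k-1}\le w_{k+1}/2$. If both exceed $\lambda$, we use (13), (12), and (11) in turn. In either case, for large $k$,
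$$w_{k-1}\le\frac12w_{k+1}+\frac{4b}{\gamma^2\delta\lambda}(\Delta_{k-1}+\Delta_k).$$
Sum over a finite range of $k$ and move the common terms to the left. Since $w_k\to0$ and $\sum\Delta_k<\infty$, the partial sums of $\sum w_k$ are bounded. ∎

**Theorem 5.** *If (10) holds, then $u_k=d_k/\|d_k\|$ converges to a unit vector $u$, and $\Omega$ lies on a single line parallel to $u$. Moreover,*
$$f(z)=f^*,\qquad g(z)^Tu=0\qquad\text{for all }z\in\Omega,\tag{14}$$
*and $\prod_{i=k_1}^kq_i\to\infty$ for some $k_1$.*

*Proof.* For large $k$, $\beta_k^{\rm WYL}>0$ by (13). Nonzero vectors satisfy $\|p/\|p\|-p'/\|p'\|\|\le2\|p-p'\|/\|p\|$. As in [4], it follows from (8) that $\|u_k-u_{k-1}\|\le2C_0w_k$. These bounds are summable, so $u_k\to u$.

Let $c_k=(I-u_ku_k^T)x_k$. Since $s_{k-1}$ is parallel to $u_{k-1}$, we also have $c_{k-1}=(I-u_{k-1}u_{k-1}^T)x_k$. Hence
$$\|c_k-c_{k-1}\|\le2\|x_k\|\,\|u_k-u_{k-1}\|,$$
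and $c_k$ has a limit $c$. Every $z\in\Omega$ satisfies $(I-uu^T)z=c$, which is the equation of a line. Relations (14) follow from $f_k\to f^*$ and $h_k\to0$.

Finally, (8) gives $q_k\ge(1-C_0w_k)\|v_k\|/\|v_{k-1}\|$. The last assertion follows because $\sum w_k<\infty$ and $\|v_k\|\to\infty$. ∎

Thus a nonconvergent run approaches a line that is tangent to a level surface at every cluster point. We next count the points of tangency by a limiting form of the recurrence used in [1, 8].

**Lemma 6.** *Suppose that (10) holds.*

*(a) Infinitely many $\alpha_k$ are negative, and $q(z,z')\ge1$ for some $z,z'\in\Omega$.*

*(b) We have $\sigma>1/4$.*

*(c) Let $\bar q$ be an upper bound for $q$ on $\Omega\times\Omega$. If $m\ge2$ and $\sigma\bar q<2\sigma_m$, then there are distinct points $\hat z_0,\dots,\hat z_N\in\Omega$, in this order on the line, with*
$$\sum_{l=1}^Nq(\hat z_l,\hat z_{l-1})>(m-1)\bar q.\tag{15}$$
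*In particular, $\Omega$ has at least $m+1$ points.*

*Proof.* The products in Theorem 5 tend to infinity, so infinitely many of them are no larger than any later one. For the corresponding indices $k$, we have $q_{k+1}\cdots q_{k+j}\ge1$ for all $j\ge1$. Choose a subsequence $\mathcal K$ of these indices along which $x_{k+j}\to z_j\in\Omega$ for every $j\ge0$. Put $P_j=u^Tz_j$ and $Q_j=q(z_j,z_{j-1})$. Then
$$Q_1Q_2\cdots Q_j\ge1\qquad(j\ge1).\tag{16}$$
In particular, $Q_j>0$, so $P_j\ne P_{j-1}$.

Call $j$ *backward* if $P_{j+1}<P_j$. There are infinitely many backward indices. Otherwise $P_j$ would be eventually increasing and bounded, so $z_j$ would converge and $Q_j\to0$, contrary to (16). If $j$ is backward, then along $\mathcal K$,
$$\alpha_{k+j}\|d_{k+j}\|=u_{k+j}^Ts_{k+j}\to P_{j+1}-P_j<0.$$
This and $Q_1\ge1$ prove (a).

By (3) and (4), $|g_k^Tv_{k-1}|\le\sigma|r_{k-1}|$ and $|g_k^Ts_{k-1}|\le\sigma\Delta_{k-1}/\delta\to0$. Hence (9) yields
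$$|r_k-1|\le\sigma q_k|r_{k-1}|+o(1).$$
Suppose that $a:=\sigma\bar q<1$. Since $\limsup q_k\le\bar q$, we obtain $\limsup|r_k|\le1/(1-a)$. After thinning $\mathcal K$, we may assume that $r_{k+j}\to R_j$ for every $j\ge0$. Then
$$|R_j|\le\frac1{1-a}\quad(j\ge0),\qquad|R_j-1|\le\sigma Q_j|R_{j-1}|\quad(j\ge1),\tag{17}$$
and $R_j\le0$ at every backward index.

To prove (b), suppose that $\sigma\le1/4$ and take $\bar q=2$. By (17), $0\le R_j\le2$ for $j\ge1$. A backward index $j\ge1$ therefore has $R_j=0$. Induction in (17) now gives $0<R_l<2$ for all $l>j$. So there is no later backward index, a contradiction.

To prove (c), note that $a<1$ and $\kappa:=1-\sum_{l=1}^{m-1}a^l>0$. Let $i<j$ be consecutive backward indices, and put $N=j-i-1$. We have $1+|R_j|\le\sigma Q_j|R_{j-1}|$. Repeated use of $|R_l|\le1+\sigma Q_l|R_{l-1}|$ gives
$$1+|R_j|\le\sum_{l=1}^N\sigma^lQ_j\cdots Q_{j-l+1}+a^{N+1}|R_i|\le\sum_{l=1}^Na^l\omega_l+|R_i|,$$
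where $\omega_l=Q_{j-l+1}/\bar q\in[0,1]$.

If $\sum_l\omega_l\le m-1$, then $\sum_la^l\omega_l\le1-\kappa$, because $a^l$ is decreasing. In that case $|R_j|\le|R_i|-\kappa$. This cannot happen for every pair of consecutive backward indices. Hence some pair satisfies $Q_{i+2}+\dots+Q_j>(m-1)\bar q$. Since $P_{i+1}<\dots<P_j$, the points $z_{i+1},\dots,z_j$ satisfy (15). Each term of (15) is at most $\bar q$, so $N\ge m$. ∎

For analytic functions, the function values give a further restriction, valid for every $\sigma<1$.

**Lemma 7.** *If $f$ is real analytic and (10) holds, then $\Omega$ has at least three points.*

*Proof.* Otherwise, by Lemma 6(a), $\Omega=\{A,B\}$. Translate so that $B=0$ and $A=-\ell u$ with $\ell>0$. If $q(A,B)\le1$, then Lemma 6(c) with $\bar q=1$ and $m=2$ gives three points. Hence
$$g(A)^Tg(B)<0.\tag{18}$$

For large $k$, write
$$x_k=\xi_ku+\eta_k,\qquad d_k=(u+b_k)/\lambda_k,\qquad\eta_k,b_k\perp u.$$
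By Theorem 5, $\eta_k\to0$, $b_k\to0$, and $\lambda_k/w_k\to1$. The linear map $x\mapsto x-(u^Tx)(u+b_{k-1})$ annihilates $d_{k-1}$. Applying it to (2) gives
$$b_{k-1}-b_k=\lambda_k\tilde g_k,\qquad\tilde g_k=g_k-(u^Tg_k)(u+b_{k-1})=g_k+o(1).$$
Also $\eta_k-\eta_{k-1}=(\xi_k-\xi_{k-1})b_{k-1}$, so
$$(\eta_{k-1}-\xi_{k-1}b_{k-1})-(\eta_k-\xi_kb_k)=-\xi_k\lambda_k\tilde g_k.$$
Summing these two identities, we obtain
$$b_k=\sum_{i>k}\lambda_i\tilde g_i,\qquad\eta_k=\sum_{i>k}(\xi_k-\xi_i)\lambda_i\tilde g_i.\tag{19}$$

Let $T_k=\sum_{i>k}\lambda_i$. Split it as $T_k^A+T_k^B$ according to whether $x_i$ is near $A$ or near $B$. By (13), $\lambda_i\le3\beta_{i+1}^{\rm WYL}\lambda_{i+1}$ for large $i$. The factor $3\beta_{i+1}^{\rm WYL}$ is at most $3b$, and it is eventually at most $1/2$ when $x_i$ and $x_{i+1}$ are both near $B$. Therefore $T_k^B\le T_k^B/2+3bT_k^A$, and so $T_k\le(1+6b)T_k^A$.

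Let $k\to\infty$ through the indices with $x_k$ near $B$ and $x_{k+1}$ near $A$. By (19),
$$\eta_k=\ell T_k^Ag(A)+o(T_k),\qquad\|\eta_k\|+\|u_k-u\|=O(T_k).$$
The function $\phi(\xi)=f(\xi u)-f^*$ is analytic and vanishes at zero. Hence $|\phi(\xi)|=O(|\xi\phi'(\xi)|)$ near zero. Since $\xi_k\to0$ and $|\phi'(\xi_k)|\le h_k+O(T_k)$, we get $\phi(\xi_k)=o(h_k+T_k)$. By (18), there is $c_1>0$ such that
$$f_k-f^*=\phi(\xi_k)+g(B)^T\eta_k+o(T_k)\le-c_1T_k+o(h_k+T_k).$$
On the other hand, (11) gives $f_k-f^*\ge\delta\ell h_k/2$ for large $k$. These inequalities are incompatible, since $T_k>0$. ∎

We can now prove the main theorem.

**Theorem 8.** *Suppose that Assumption 3 holds, $t\in\mathbb R$, and $0<\delta<\sigma<1$. A run of Algorithm 1 is globally convergent in each of the following cases.*

*(i) $\sigma\le1/4$.*

*(ii) $f$ is a polynomial of degree at most $2m$, where $m\ge3$, and $\sigma<\sigma_m$.*

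*(iii) $f$ is real analytic on $\mathbb R^n$ and $\sigma<\sigma^*$, where $\sigma^*>1/4$ depends only on $f$ and $\Gamma$.*

*(iv) $f$ is a polynomial of degree at most four, or $f$ is quasiconvex.*

*(v) Only finitely many $\alpha_k$ are negative.*

*Proof.* Suppose that (10) holds. Cases (i) and (v) contradict Lemma 6(b) and Lemma 6(a), respectively. For the other cases, note that $f$ is not constant on any line meeting $\Gamma$, because $\Gamma$ is bounded.

(ii) Lemma 6(c) with $\bar q=2$ gives $m+1$ cluster points. By (14), each is a multiple zero of the restriction of $f-f^*$ to the line of Theorem 5. This restriction has degree at most $2m$, so it vanishes identically, a contradiction.

(iii) Consider the nonconstant analytic functions $\phi_{z,e}(s)=f(z+se)$, where $z\in\Gamma$ and $\|e\|=1$. At each triple $(z,e,s)$ with $|s|\le D$, some derivative $\phi_{z,e}^{(i)}(s)$ with $i\ge1$ is nonzero. It remains nonzero in a product neighborhood of the triple. By Rolle's theorem, each of the functions $\phi_{z,e}'$ has at most $i-1$ zeros in that neighborhood. By compactness, there is $m\ge2$ such that every $\phi'_{z,e}$ has at most $m$ zeros in $[-D,D]$. Thus $\Omega$ has at most $m$ points, by (14). With $\sigma^*=\sigma_m$, this contradicts Lemma 6(c).

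(iv) For degree at most four, argue as in (ii), using Lemma 7.

Now let $f$ be quasiconvex, and take $z,z'\in\Omega$. If $g(z')^Te<0$, then $f(z'+se)<f(z)$ for small $s>0$. Quasiconvexity gives $g(z)^T(z'+se-z)\le0$, and so $g(z)^Te\le0$ by (14). Hence $g(z)$ is a positive multiple of $g(z')$, that is, $q(z,z')=0$. This contradicts Lemma 6(a). ∎

Case (i) establishes the conclusion of [6, Theorem 8] for Algorithm 1 without the descent lemma or the Lipschitz condition, and it includes $\sigma=1/4$. On the runs envisaged in [6], where all directions are downhill, case (v) extends that conclusion to every $\sigma<1$. For $t=0$ and Lipschitz gradients, this last consequence also follows from [5].

The same analysis limits how badly the method can fail above $1/4$.

**Theorem 9.** *Suppose that Assumption 3 holds and that $g$ has Lipschitz constant $L$ on $\Gamma$. If $m\ge2$ and $\sigma<\sigma_m$, then every infinite run of Algorithm 1 satisfies*
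$$\liminf_{k\to\infty}\|g_k\|\le\frac{LD}{2(m-1)}.\tag{20}$$

*Proof.* Let $\gamma_*$ denote the left side, and assume that $\gamma_*>0$. For $z,z'\in\Omega$,
$$\|g(z)-g(z')\|^2\ge2\|g(z)\|\,\|g(z')\|\,q(z,z')\ge\gamma_*^2q(z,z')^2.$$
Apply this to the ordered collinear points in (15), with $\bar q=2$. We get
$$2(m-1)\gamma_*\le L\sum_{l=1}^N\|\hat z_l-\hat z_{l-1}\|\le LD.\qquad∎$$

## 4. Counterexamples

We follow Powell's plan [3] of constructing the iterates first and the objective function afterwards. Dai [13] carried out such a plan with a polynomial for the BFGS method. Throughout this section,
$$m\ge4\text{ is even},\qquad\sigma_m<\sigma<1,\qquad0<\delta\le1/150,\qquad t\in\mathbb R.\tag{21}$$

Each cycle will consist of $m-1$ forward steps and one backward step. The following data are extended with period $m$. Let
$$l_1=\tfrac12,\qquad l_2=\dots=l_{m-1}=1,\qquad l_m=-(m-\tfrac32),$$
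and put $p_1=0$ and $p_{k+1}=p_k+l_k$. Define $F_k$ by $1/F_k=3/l_{k-1}+3/(2l_k)$. Then
$$\tfrac13<F_1\le\tfrac59,\qquad F_2=\tfrac2{15},\qquad F_3=\dots=F_{m-1}=\tfrac29,\qquad\tfrac13<F_m\le\tfrac5{12}.$$
Choose $0<\varrho<\min\{1/m,\ \sigma/\sigma_m-1\}$, and set
$$R_k=\sum_{i=0}^{k-1}(2\sigma_m)^i\quad(1\le k<m),\qquad R_m=-\varrho.$$
By (7), $R_{m-1}=1/(2\sigma_m)<2$. Direct substitution shows that, for all $k$,
$$F_k-\tfrac12F_{k+1}\ge\tfrac1{72},\qquad0<l_kR_k<2,\qquad|1-R_{k+1}|<2\sigma|R_k|.\tag{22}$$
Finally, put
$$\bar Y_k=(-1)^k,\quad\bar Z_k=-\frac{3(-1)^k}{2l_k},\quad G_k=(-1)^kF_k,\quad H_k=-(-1)^k(R_k+G_k\bar Z_k).$$
These sequences have period $m$ because $m$ is even. They satisfy $|G_k|<1$, $|H_k|<4$, and
$$\bar Y_k=\tfrac12\bar Y_{k+1}-l_k\bar Z_k,\qquad\bar Z_{k+1}=2\bar Z_k-1/G_{k+1}.\tag{23}$$

**Lemma 10.** *For every sufficiently small $\varepsilon>0$, there are numbers $\eta_k=O(2^{-k}\varepsilon)$ and vectors $d_k\in\mathbb R^2$, $k\ge1$, such that the data*
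$$x_k=(p_k,\eta_k),\quad f_k=G_k\eta_k+\eta_k^{2m},\quad g_k=(H_k\eta_k,\ G_k+2m\eta_k^{2m-1})\tag{24}$$
*have the following properties.*

*(a) $s_k=\alpha_kd_k$ with $\alpha_kg_k^Td_k<0$, and (3) and (4) hold strictly.*

*(b) $d_k=-g_k+\beta_k^{\rm WYLDL}d_{k-1}$ for $k\ge2$.*

*(c) As $\varepsilon\to0$, we have $r_1\to1$, $\|d_1\|\to\infty$, and $d_1/\|d_1\|\to(1,0)$.*

*Proof.* Put $\varepsilon_k=2^{-k}\varepsilon$. We seek
$$\eta_k=\varepsilon_kY_k,\qquad d_k=\|g_k\|^2v_k,\qquad v_k=(U_k/\varepsilon_k,\ Z_k),$$
with $(U_k,Z_k,Y_k)_{k\ge1}$ in the set $\mathcal B$ defined by
$$|U_k-1|\le\varepsilon^{1/2},\qquad|Z_k-\bar Z_k|\le\varepsilon^{1/2},\qquad|Y_k-\bar Y_k|\le\varepsilon^{1/3}.$$
This set is convex and compact in the product topology. All estimates below are uniform in $k$ and on $\mathcal B$, and $o(1)$ refers to $\varepsilon\to0$.

By (23), (24), and the definition of $H_k$,
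$$g_k^Tv_k=H_kY_kU_k+G_kZ_k+o(1)=-R_k+o(1),$$
$$g_{k+1}^Tv_k=\tfrac12H_{k+1}Y_{k+1}U_k+G_{k+1}Z_k+o(1)=\tfrac12(1-R_{k+1})+o(1).$$
By (22), condition (4) holds strictly throughout $\mathcal B$ when $\varepsilon$ is small. In particular, each $\rho_k$ with $k\ge2$ is continuous on $\mathcal B$ and bounded by $\sigma/(1-\sigma)$.

The signs of $G_k$ alternate, so $q_k=2+O(\varepsilon_k)$. Also $s_{k-1}=(l_{k-1},O(\varepsilon_k))$. For $k\ge2$, the right side of (9) therefore has the form
$$\Bigl(\frac{U_{k-1}+E_k}{\varepsilon_k},\ \ 2Z_{k-1}-\frac1{G_k}+E_k'\Bigr),$$
where $E_k$ and $E'_k$ are $O(\varepsilon_k)$ and depend continuously on finitely many coordinates.

Define a continuous map on $\mathcal B$ by
$$U_k^+=1+\sum_{i=2}^kE_i,\qquad Z_k^+=\frac12\Bigl(Z_{k+1}+\frac1{G_{k+1}}-E_{k+1}'\Bigr),\qquad Y_k^+=\frac12Y_{k+1}-\frac{l_kZ_k}{U_k}.$$
By (23),
$$|U_k^+-1|=O(\varepsilon),\quad|Z_k^+-\bar Z_k|\le\tfrac12\varepsilon^{1/2}+O(\varepsilon),\quad|Y_k^+-\bar Y_k|\le\tfrac12\varepsilon^{1/3}+O(\varepsilon^{1/2}).$$
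For small $\varepsilon$, the map sends $\mathcal B$ into itself. The Schauder–Tychonoff theorem gives a fixed point.

At a fixed point, the first two equations give (9), which proves (b). The third gives $s_k=(l_k\varepsilon_k/U_k)v_k$. Consequently,
$$g_k^Ts_k=-\varepsilon_k(l_kR_k+o(1)),\qquad f_k-f_{k+1}=\varepsilon_k\bigl(F_k-\tfrac12F_{k+1}+o(1)\bigr).$$
Since $2\delta<1/72$, (22) proves (a). Part (c) follows from $R_1=1$ and the form of $v_1$. ∎

The algorithm must begin with a steepest descent step, so we add one point at the start. The next lemma holds in any dimension.

**Lemma 11.** *Let $x_1,f_1,g_1,d_1$ depend on $\varepsilon$. Suppose that $f_1\to0$, $r_1\to1$, $\|d_1\|\to\infty$, and $\|g_1\|$ has a finite positive limit as $\varepsilon\to0$. Put*
$$e=d_1+g_1,\qquad x_0=x_1-e/\|e\|,\qquad f_0=1.$$
*For small $\varepsilon$, there is $g_0=o(1)$ such that the step from $x_0$ to $x_1$ is a positive multiple of $d_0=-g_0$, satisfies (3) and (4), and produces $d_1$ through (6).*

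*Proof.* Take $g_0=-\kappa\|g_1\|^2e/\|e\|^2$ with $\kappa\in[1/2,2]$. Since $g_1^Te=(1-r_1)\|g_1\|^2$, the equation $d_1=-g_1+\beta_1^{\rm WYLDL}d_0$ becomes
$$\frac1\kappa\Bigl(1+\frac{(1-r_1)\|g_1\|}{\|e\|}\Bigr)-\frac t{\|e\|}\cdot\frac{1-r_1}{1-r_1+\kappa}=1.$$
The left side is continuous in $\kappa$ and tends uniformly to $1/\kappa$. So a solution exists for small $\varepsilon$. Condition (4) holds because $|g_1^Td_0|/|g_0^Td_0|=|1-r_1|/\kappa\to0$. Condition (3) holds because $f_0-f_1\to1$ and $g_0^Ts_0\to0$. ∎

**Theorem 12.** *Under (21), Algorithm 1 has an infinite run with $\liminf\|g_k\|=2/15$ on each of the following:*

*(i) a coercive polynomial of degree $2m$ in three variables;*

*(ii) a coercive function in $C^\infty(\mathbb R^2)$ with $D\le2m+2$, whose gradient is Lipschitz continuous with an absolute constant.*

*Proof.* In both cases, the run starts at the point $x_0$ of Lemma 11.

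(i) Let $\Phi(\xi)=\prod_{j=1}^m(\xi-p_j)$. Let $G$ be the polynomial of degree at most $2m-1$ with $G(p_j)=G_j$ and $G'(p_j)=H_j$ for $1\le j\le m$. Set
$$f(\xi,\eta,\zeta)=\Lambda\Phi(\xi)^2+\eta G(\xi)+\eta^{2m}+\zeta\Phi(\xi)+\zeta^2A(\xi,\eta,\zeta)+\zeta^{2m},$$
where $A$ is an affine function to be chosen. For large $\Lambda$, the homogeneous part of degree $2m$ is positive definite, so $f$ is coercive for every $A$. Values and gradients on the plane $\zeta=0$ do not depend on $A$. At the points $(p_k,\eta_k,0)$, they agree with (24), with third gradient component zero.

We modify $x_1$ so that the starting point will lie off this plane. Replace $x_1$ by $x_1+\tau s_1$ with a small $\tau>0$, and recompute $f_1$ and $g_1$ from $f$. Replace $d_1$ by $\mu d_1$, choosing $\mu$ so that
$$\beta_2^{\rm WYL}d_1-t\rho_2s_1$$
is unchanged. Both terms are parallel to the old $d_1$, and $\rho_2$ does not depend on $\mu$. This is therefore a scalar linear equation for $\mu$. Since $\beta_2^{\rm WYL}>0$, it has a solution for small $\tau$, and $\mu\to1$ as $\tau\to0$.

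Thus $d_2$ and all later data are unchanged. If $\tau$ is small enough in terms of $\varepsilon$, the strict line search inequalities persist and Lemma 11 applies.

The third component of $e=d_1+g_1$ is now $\Phi(\tau/2)\ne0$. Hence $x_0$ has nonzero third coordinate. We can therefore choose the value and gradient of $A$ at $x_0$ so that $f(x_0)=f_0$ and $\nabla f(x_0)=g_0$. This gives a run of Algorithm 1 with $\liminf\|g_k\|=\min_jF_j=2/15$.

(ii) Apply Lemma 11 directly to the planar data, so that $x_0\to(-1,0)$ as $\varepsilon\to0$. Fix a smooth function $\chi$ that equals one near the origin and is supported in the disc of radius $1/5$. Fix a smooth function $\psi$ with $\psi(s)=0$ for $s\le0$ and $\psi(s)=s^2$ for $s\ge1$. For $x=(\xi,\eta)$, set
$$\begin{aligned}f(x)={}&\sum_{j=1}^m\chi(\xi-p_j,\eta)\bigl(G_j\eta+H_j(\xi-p_j)\eta+\eta^{2m}\bigr)\\&+\chi(x-x_0)\bigl(1+g_0^T(x-x_0)\bigr)+\psi(\|x\|-m).\end{aligned}$$
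For small $\varepsilon$, the terms have disjoint supports and $f$ interpolates all the data. The Hessian of each term is bounded by an absolute constant. Finally, $\{x:f(x)\le1\}$ lies in the disc of radius $m+1$. ∎

## 5. Conclusions

Fix $t\in\mathbb R$ and $0<\delta\le1/150$, a range that includes the value $10^{-4}$ used in [6]. For Algorithm 1 on functions with a bounded level set, we have obtained three sharp statements.

First, global convergence holds for all continuously differentiable functions if and only if $\sigma\le1/4$. Indeed, $\sigma_m\downarrow1/4$, so every larger $\sigma$ fails on some polynomial.

Second, for polynomials of degree at most $2m$ with $m\ge4$ even, convergence holds for $\sigma<\sigma_m$ and can fail for $\sigma>\sigma_m$. Thus every $\sigma<1$ is admissible in degree 4, while the threshold is $0.2718\ldots$ in degree 8 and $0.2543\ldots$ in degree 12.

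Third, for Lipschitz gradients, the worst-case value of $\liminf\|g_k\|/(LD)$ has exact order $1/|\log(\sigma-1/4)|$ as $\sigma\downarrow1/4$. This follows from Theorem 9, Theorem 12(ii), and $\sigma_m-1/4\sim2^{-m-2}$.

We have not settled the boundary case $\sigma=\sigma_m$, sharpness for $\delta>1/150$, or the exact threshold for odd $m$. For odd $m\ge5$ the threshold lies in $[\sigma_m,\sigma_{m-1}]$, and for $m=3$ it is at least $\sigma_3$.

## References

[1] M. Al-Baali, "Descent property and global convergence of the Fletcher–Reeves method with inexact line search," *IMA J. Numer. Anal.* 5 (1985), 121–124.

[2] Y. H. Dai and Y. Yuan, "Convergence properties of the Fletcher–Reeves method," *IMA J. Numer. Anal.* 16 (1996), 155–164.

[3] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," *Lecture Notes in Math.* 1066, Springer, 1984, 122–141.

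[4] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM J. Optim.* 2 (1992), 21–42.

[5] Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan, "Convergence properties of nonlinear conjugate gradient methods," *SIAM J. Optim.* 10 (1999), 345–358.

[6] S. Yao and B. Qin, "A hybrid of DL and WYL nonlinear conjugate gradient methods," *Abstr. Appl. Anal.* 2014, Article ID 279891.

[7] Z. Wei, S. Yao, and L. Liu, "The convergence properties of some new conjugate gradient methods," *Appl. Math. Comput.* 183 (2006), 1341–1350.

[8] H. Huang, Z. Wei, and S. Yao, "The proof of the sufficient descent condition of the Wei–Yao–Liu conjugate gradient method under the strong Wolfe–Powell line search," *Appl. Math. Comput.* 189 (2007), 1241–1245.

[9] S. Lu, Z. Wei, and L. Mo, "Some global convergence properties of the Wei–Yao–Liu conjugate gradient method with inexact line search," *Appl. Math. Comput.* 217 (2011), 7132–7137.

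[10] L. Zhang, "An improved Wei–Yao–Liu nonlinear conjugate gradient method for optimization computation," *Appl. Math. Comput.* 215 (2009), 2269–2274.

[11] G. Yuan, "A conjugate gradient method for unconstrained optimization problems," *Int. J. Math. Math. Sci.* 2009, Article ID 329623.

[12] Y. H. Dai and L. Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Appl. Math. Optim.* 43 (2001), 87–101.

[13] Y. H. Dai, "A perfect example for the BFGS method," *Math. Program.* 138 (2013), 501–530.
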